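# A two-point Newton–Krylov method without line search for symmetric nonlinear equations: dimension-free complexity for every modulus of continuity of the Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an inexact Newton–Krylov method without line search for a system $g(x)=0$ with continuous symmetric Jacobian $H$. We assume $\|H^{-1}\|\le1/\mu$ on a level set of $\|g\|$, and that $\|H\|\le L$ and $H$ has modulus of continuity $\omega$ on a convex neighbourhood of that set. The method converges globally and Q-superlinearly. Its cost, counted in evaluations of $g$ and exact Jacobian–vector products, has a dimension-free bound in terms of $\omega$. With $\kappa=L/\mu$, a relative residual $\epsilon\le1/2$ costs $O(\kappa(1+\sup\omega/\mu)\log(1/\epsilon))$ operations, which never exceeds the known order $\kappa^2\log(1/\epsilon)$. If $H$ is $M$-Lipschitz and $N=M\|g(x_0)\|/\mu^2$, the cost is $O(\kappa\min\{N^{3/8},(\kappa N)^{1/4}\}+\kappa\log(1/\epsilon))$. These bounds use $L$, $\mu$ and $\omega$ as input. A variant that needs none of them loses a factor $\log^4(2\kappa)$.

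**Keywords:** Inexact Newton method; GMRES; Symmetric nonlinear equations; Global convergence; Complexity

## 1. Introduction

We consider the system
$$g(x)=0,\qquad x\in\mathbf R^n, \tag{1.1}$$
where $g:\mathbf R^n\to\mathbf R^n$ is continuously differentiable and its Jacobian $H(x)$ is symmetric for every $x$. Then $g=\nabla f$ for some function $f$, and (1.1) asks for a stationary point of $f$. We allow $H$ to be indefinite, so this point may be a saddle, and descent on $f$ need not find it.

Newton's method solves
$$H_kv=-g_k,\qquad g_k=g(x_k),\quad H_k=H(x_k), \tag{1.2}$$
at each iteration. Dembo, Eisenstat and Steihaug [5] showed that approximate solutions of (1.2) preserve fast local convergence, and Eisenstat and Walker [8] developed the global theory. If (1.2) is treated by GMRES [17], the Jacobian is needed only through products $H(x)v$; see Brown and Saad [1]. For symmetric systems, Wang and Zhu [20] replaced the line search by an acceptance rule for the GMRES iterates, and established global and local superlinear convergence.

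Quantitative results are available for several other methods. Let the singular values of $H$ lie in $[\mu,L]$ and put $\kappa=L/\mu$. If $H$ is $M$-Lipschitz, put $N=M\|g_0\|/\mu^2$, and suppose $N\ge1$. Damped Newton and Gauss–Newton methods halve the residual in $O(N)$ linearizations [15,21], or $O(\kappa N)$ products. Levenberg–Marquardt damping with an accelerated inner solver, as in [12], leads to about $\kappa\sqrt N+N$ products. These analyses do not use symmetry. Su, Zhang and Zhao [18] do use it. By pairing two Moreau envelopes of $f$, they halve the residual in $O(\kappa^2)$ evaluations, with no modulus of continuity for $H$; see also [19]. For linear symmetric systems the optimal order is $\kappa$ [6].

The purpose of this paper is to strengthen the convergence theorem of [20] to a complexity theorem that improves on these bounds. Suppose $\|H(x)-H(y)\|\le\omega(\|x-y\|)$, and put $\bar\omega=\max\{\mu,\omega\}$. For a residual norm $R>0$, define two lengths $\delta,\ell$ and a number $\Gamma(R)$ by
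$$\delta\,\bar\omega(\delta)=R,\qquad \ell\,\bar\omega(\ell)=\mu\delta,\qquad \Gamma(R)=\frac{\bar\omega(\delta)\,\bar\omega(\ell)}{\mu^2}. \tag{1.3}$$
Under Assumptions A1 and A2 below, our method halves the residual in
$$O\big(\kappa\sqrt{\Gamma(R)}\big)=O\Big(\frac{L\sqrt{\bar\omega(\delta)\bar\omega(\ell)}}{\mu^2}\Big)$$
evaluations and products. Thus one factor $L$ in the bound $L^2/\mu^2$ is replaced by the variation of the Jacobian over two short distances. For a Lipschitz Jacobian this is $O(\min\{\kappa N^{3/8},\kappa^{5/4}N^{1/4}\})$, which has lower order than all the nonlinear bounds above when $1\ll N\ll\kappa^3$.

The method uses a merit function built from $f(x+r)-f(x-r)$. Comparing $f$ at two points, so that nonsingularity bounds the gradient of the merit from below, is the idea of [18]. Symmetric pairs of points also occur in the dimer method [11]. We add a squared stationarity residual in the manner of Di Pillo and Grippo [7], and minimize a quadratic model over a Krylov subspace as in [9]. Polynomial analyses of such steps appear in [2]. The balance between step length and Krylov dimension follows the $\epsilon^{-7/4}$ theory of nonconvex minimization [3,16].

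The point that yields the new bound is that the model error is controlled by $\omega$ alone. The constant $L$ affects the cost of the Krylov steps, but not the bound on their number.

Section 2 recalls the GMRES iteration and states the algorithm. Section 3 analyses its two-point procedure. Global convergence, complexity and the local rate are proved in Section 4. Section 5 compares the bounds, and Section 6 concludes.

## 2. Preliminaries of GMRES iteration and algorithm description

Norms are Euclidean, and constants in $O(\cdot)$ are absolute unless stated otherwise. An *operation* is one evaluation of $g$ or one exact product $H(x)v$. Values of $f$ are never used. Write $R_k=\|g_k\|$, assume $R_0>0$, and let $\Omega=\{x:\|g(x)\|\le2R_0\}$.

**Assumption A1.** For every $x\in\Omega$, $H(x)$ is nonsingular and $\|H(x)^{-1}\|\le1/\mu$.

**Assumption A2.** On a convex set $\mathcal O$ containing all points within distance $10^{-3}R_0/\mu$ of $\Omega$,
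$$\|H(x)\|\le L,\qquad \|H(x)-H(y)\|\le\omega(\|x-y\|).$$
Here $\omega:[0,\infty)\to[0,2L]$ is nondecreasing and concave. It need not tend to zero at the origin.

If $\Omega$ is bounded and $H$ is nonsingular on it, both assumptions hold by continuity. Concavity gives
$$\omega(Ct)\le C\omega(t)\qquad(C\ge1). \tag{2.1}$$
The function $t\bar\omega(t)$ increases continuously and strictly from $0$ to $\infty$, so (1.3) is well defined. Moreover $\ell\le\delta$, both lengths increase with $R$, and $\Gamma$ is nondecreasing with $1\le\Gamma\le4\kappa^2$.

### 2.1. GMRES iteration

Let $\mathcal K_d(A,z)=\operatorname{span}\{z,Az,\dots,A^{d-1}z\}$. The $d$th GMRES iterate for (1.2), started from zero, minimizes $\|H_kv+g_k\|$ over $\mathcal K_d(H_k,g_k)$. Since $H_k$ is symmetric, it is also the MINRES iterate. For $x_k\in\Omega$, the standard estimate for spectra in $[-L,-\mu]\cup[\mu,L]$ [10, Section 3.1] gives, after $2i$ steps,
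$$\|H_kv+g_k\|\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^iR_k. \tag{2.2}$$
Every iterate also satisfies $\|H_kv+g_k\|\le R_k$, and hence $\|v\|\le2R_k/\mu$.

### 2.2. The two-point model

Fix $c=2^{-13}$ and a point $x$ with $0<R=\|g(x)\|\le R_0$. We call positive parameters $(\lambda,\rho,\nu,\beta)$ *admissible* if, with $h=R/\lambda$,
$$\bar\omega(h)\le c\lambda,\qquad \rho\,\omega(\rho h)\le c\nu\lambda,\qquad \nu\le\rho\le c,\qquad \nu\le\frac\mu\lambda,\qquad \beta\ge\max\Big\{1,\frac L\lambda\Big\}. \tag{2.3}$$
Our standard choice, with $\delta,\ell$ from (1.3), is
$$\lambda=\frac{\bar\omega(\delta)}c,\qquad \rho=\frac{c\mu}{\bar\omega(\ell)},\qquad \nu=\frac\mu\lambda,\qquad \beta=\max\Big\{1,\frac L\lambda\Big\}. \tag{2.4}$$
It is admissible because $h=c\delta$, $\rho h=c^2\ell$ and $\ell\le\delta$.

Put $G(y)=g(x+hy)/R$, so that $G'(y)=H(x+hy)/\lambda$. For a centre $y$ and a half-chord $r$, define
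$$m=\tfrac12[G(y+r)+G(y-r)],\qquad w=\tfrac12[G(y+r)-G(y-r)],\qquad e=m-r,$$
$$B=\tfrac12[G'(y+r)+G'(y-r)],\qquad D=\tfrac12[G'(y+r)-G'(y-r)].$$
We display the arguments $(y,r)$ only where needed. A vector $s=(s_1,s_2)\in\mathbf R^{2n}$ represents the displacement $(a,b)=(s_1,\beta s_2)$ of $(y,r)$. The linearized change of $e$ is
$$u=Ba+(D-I)b.$$
Our quadratic model is
$$q(s)=w^Ta+e^Tb+\tfrac12a^TDa+a^TBb+\tfrac12b^T(D-I)b+\|e+u\|^2-\|e\|^2. \tag{2.5}$$
Write $q(s)=z^Ts+\frac12s^TWs$ with $W$ symmetric. Forming $z$, or multiplying a vector by $W$, takes $O(1)$ operations.

### 2.3. The algorithm

**Procedure 2.1** (input: $x$ and $\lambda,\rho,\nu,\beta$). Put $\gamma=\nu\rho/100$ and $d=\lceil23\beta\sqrt{\rho/\nu}\,\rceil$.

*Step 0.* Set $y=0$ and $r=G(0)$. While $\|e(y,r)\|>\rho$, replace $r$ by $m(y,r)$.

*Step 1.* If $\|G(y)\|\le\frac12$, return $x+hy$.

*Step 2.* Use the Lanczos process to compute a minimizer $s^*$ of $q$ on $\{s\in\mathcal K_d(W,z):\|s\|\le\rho\}$. If $q(s^*)>-\gamma$, report failure.

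*Step 3.* Let $t\in(0,1]$ be the smallest positive root of $q(ts^*)=-\gamma$, and let $(a,b)$ be the displacement represented by $ts^*$. Replace $(y,r)$ by $\big(y+a,\;m(y+a,r+b)\big)$, and go to Step 1.

The number $t$ solves a scalar quadratic equation and requires no evaluation of $g$.

**Algorithm 2.2** (input: $x_0$ and a tolerance $0\le\varepsilon<R_0$). Stop as soon as an iterate or a trial point in Step 1 has residual norm at most $\varepsilon$. For $k=0,1,\dots$:

*Step 1.* For $j=1,2,\dots$, continue GMRES on (1.2) until its iterate $v_j$ satisfies $\|H_kv_j+g_k\|\le4^{-j}R_k$. Test whether
$$\|g(x_k+v_j)\|\le2^{-j}R_k. \tag{2.6}$$
Leave this loop at the first failed test. Let $j_k$ be the number of tests passed.

*Step 2.* If $j_k\ge1$, set $x_{k+1}=x_k+v_{j_k}$.

*Step 3.* Otherwise, let $x_{k+1}$ be the output of Procedure 2.1 at $x_k$ with the parameters (2.4).

## 3. Properties of the algorithm

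Throughout this section A1 and A2 hold and the parameters are admissible. The first lemma is a standard consequence of path lifting.

**Lemma 3.1.** If $\|g\|<2R_0$ on the segment joining $x'$ and $x''$, then $\|g(x')-g(x'')\|\ge\mu\|x'-x''\|$.

**Proof.** Let $\mathcal B$ be the open ball of radius $2R_0$ about zero, and let $\mathcal C$ be the component of $g^{-1}(\mathcal B)$ containing the segment. By A1, $g:\mathcal C\to\mathcal B$ is a local diffeomorphism. A partial lift of a $C^1$ path in $\mathcal B$ has speed at most $1/\mu$ times that of the path. It therefore has a limit in $\mathcal C$ and can be continued.

Since $\mathcal B$ is simply connected, $g:\mathcal C\to\mathcal B$ is a diffeomorphism (cf. [14, Section 5.3]). Its inverse has derivative of norm at most $1/\mu$ on the convex set $\mathcal B$, which gives the claim. □

Let $F$ be a potential of $G$, and define
$$\Psi(y,r)=\tfrac12[F(y+r)-F(y-r)],\qquad \Theta(y,r)=\Psi(y,r)-\tfrac12\|r\|^2+\|e(y,r)\|^2.$$
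Then $\nabla_y\Psi=w$, $\nabla_r\Psi=m$, and the Hessian of $\Psi$ is $\left(\begin{smallmatrix}D&B\\B&D\end{smallmatrix}\right)$. Thus $q$ models the change of $\Theta$, with $\Psi$ expanded to second order and $e$ to first order.

The modulus of $G'$ is $\tilde\omega(t)=\omega(ht)/\lambda$. It satisfies (2.1), and (2.3) gives
$$\tilde\omega(1)\le c,\qquad \rho\,\tilde\omega(\rho)\le c\nu,\qquad \|G'\|\le\beta. \tag{3.1}$$
We apply these bounds only within distance $3$ of a point at which $\|G\|\le2$. This is legitimate because $3h\le3cR_0/\mu<10^{-3}R_0/\mu$.

**Lemma 3.2.** Let $y$ be within distance $1$ of a point at which $\|G\|\le2$, and let $\|r\|\le2$.

(i) $\|D\|\le2c$ and $\|m-G(y)\|\le4c$.

(ii) If $\|e\|\le\rho$, then $\|G(y)-r\|\le5c$ and $\big|\Theta-\frac12\|r\|^2\big|\le7c$.

(iii) If $r^+=m(y,r)$ satisfies $\|r^+\|\le2$, then $\|e(y,r^+)\|\le2c\|e(y,r)\|$ and $\Theta(y,r^+)\le\Theta(y,r)$.

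**Proof.** (i) We have $\|D\|\le\frac12\tilde\omega(4)\le2c$. Since $\partial m/\partial r=D$ and $m(y,0)=G(y)$, the second bound follows.

(ii) The first bound follows from (i) and $\rho\le c$. From $\Psi(y,r)=\int_0^1m(y,tr)^Tr\,dt$ we get $|\Psi-m^Tr|\le c\|r\|^2\le4c$. Now use the identity
$$\Theta-\tfrac12\|r\|^2=(\Psi-m^Tr)+e^Tr+\|e\|^2.$$

(iii) We have $r^+-r=e$ and $e(y,r^+)=m(y,r^+)-m(y,r)$, so the first claim follows from (i). As a function of $r$, $\Psi-\frac12\|r\|^2$ has gradient $e$ and Hessian $D-I\preceq(2c-1)I$. Hence
$$\Theta(y,r^+)-\Theta(y,r)\le\big(\tfrac12+c\big)\|e\|^2+(4c^2-1)\|e\|^2\le0.\qquad\square$$

We call $(y,r)$ *regular* if $\|G(y)\|\le2$, $\|r\|\le1.02$ and $\|e\|\le\rho$.

The constraint $\|s\|\le\rho$ alone allows $\|b\|$ to be as large as $\beta\rho$. The next lemma shows that steps of small model curvature are much shorter. This is what removes $L$ from the model error.

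**Lemma 3.3.** Let $(y,r)$ be regular. Then $W\preceq9\beta^2I$. Suppose also that
$$\|s\|\le\rho,\qquad s^TWs\le2\gamma, \tag{3.2}$$
and let primes denote values at $(y',r')=(y+a,r+b)$. Then $\|b\|\le\rho$, $\|u\|\le\rho$, and
$$\|w'-(w+Da+Bb)\|\le4c\nu,\qquad \|e'-(e+u)\|\le4c\nu, \tag{3.3}$$
$$|\Theta'-\Theta-q(s)|\le\gamma/2. \tag{3.4}$$

**Proof.** Substituting $Ba=u+(I-D)b$ in the quadratic part of (2.5) gives
$$s^TWs=a^TDa+2u^Tb+b^T(I-D)b+2\|u\|^2. \tag{3.5}$$
We have $\|b\|\le\beta\|s\|$ and $\|u\|\le\beta\|s_1\|+(1+2c)\beta\|s_2\|\le\frac32\beta\|s\|$. Therefore $s^TWs\le(8.5+4c)\beta^2\|s\|^2$.

Next, $2|u^Tb|\le\frac53\|u\|^2+\frac35\|b\|^2$, so (3.5) implies
$$s^TWs\ge\tfrac13(\|u\|^2+\|b\|^2)-2c\|a\|^2.$$
Since $\gamma\le\rho^2/100$, condition (3.2) yields $\|u\|^2+\|b\|^2\le6\gamma+6c\rho^2\le\rho^2$.

Each endpoint $y\pm r$ thus moves by at most $2\rho$. By (2.1) and (3.1), the first-order Taylor remainder of $G$ at an endpoint is at most $2\rho\,\tilde\omega(2\rho)\le4c\nu$. This proves (3.3).

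The second-order Taylor remainder of $F$ is at most $\frac12(2\rho)^2\tilde\omega(2\rho)\le4c\nu\rho$, and the same bound holds for $\Psi$. Since $\|e+u\|\le2\rho$, we also have
$$\big|\|e'\|^2-\|e+u\|^2\big|\le16c\nu\rho+16c^2\nu^2\le17c\nu\rho.$$
The total error is at most $21c\nu\rho\le\gamma/2$. □

**Lemma 3.4.** Let $(y,r)$ be regular, and let $s^*$ be as in Step 2 of Procedure 2.1.

(i) For $0\le t\le1$, we have $(ts^*)^TW(ts^*)\le-2q(ts^*)$.

(ii) If $q(s^*)>-\gamma$, then some $s$ satisfies (3.2) and $\|\nabla q(s)\|\le\nu/25$.

**Proof.** Let $T$ be the compression of $W$ to $\mathcal K_d(W,z)$. By the optimality conditions for a quadratic on a ball [13], there is $\sigma\ge0$ such that
$$A:=T+\sigma I\succeq0,\qquad As^*=-z,\qquad \sigma(\rho-\|s^*\|)=0.$$
Put $Q=s^{*T}As^*\ge0$. Then $s^{*T}Ws^*\le Q$, and
$$q(ts^*)\le-tQ+\tfrac12t^2Q\le-\tfrac12t^2Q\qquad(0\le t\le1).$$
This proves (i).

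For (ii), we may assume $z\ne0$, since otherwise $s=0$ works. We have $q(s^*)=-\frac12Q-\frac12\sigma\rho^2$. Hence $Q<2\gamma$ and $\sigma<2\gamma/\rho^2\le1$, so the spectrum of $A$ lies in $[0,10\beta^2]$. Define the Fejér polynomial $p$ by
$$p(\theta)=\Big(\frac{\sin d\varphi}{d\sin\varphi}\Big)^2,\qquad \theta=10\beta^2\sin^2\varphi.$$
It has degree $d-1$ and $p(0)=1$. On $[0,10\beta^2]$ it satisfies $0\le p\le1$ and $\theta p(\theta)\le10\beta^2/d^2$.

Set $s=(I-p(A))s^*$. Then $\|s\|\le\rho$ and $s^TWs\le s^TAs\le Q$, so (3.2) holds. Since $1-p(\theta)$ is divisible by $\theta$ and $As^*=-z$, the vector $s$ lies in $\mathcal K_{d-1}(W,z)$. Therefore $Ws=Ts$, and
$$\nabla q(s)=z+Ts=-Ap(A)s^*-\sigma s.$$
By the choice of $d$,
$$\|Ap(A)s^*\|^2\le\frac{10\beta^2}{d^2}\,Q\le\frac{20\gamma\nu}{529\rho}\le\Big(\frac\nu{50}\Big)^2.$$
Finally, $\sigma\|s\|\le2\gamma/\rho=\nu/50$. □

We now show that the predicted reduction is always sufficient.

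**Lemma 3.5.** If $(y,r)$ is regular and $\|G(y)\|>\frac12$, then $q(s^*)\le-\gamma$.

**Proof.** Suppose not, and take $s$ from Lemma 3.4(ii). Differentiating (2.5) gives
$$\nabla_{s_1}q=w+Da+Bb+2B(e+u),\qquad \nabla_{s_2}q=\beta(2D-I)(e+u).$$
Both vectors have norm at most $\nu/25$. The second gives $\|e+u\|\le\nu/(20\beta)$. Since $\|B\|\le\beta$, the first then gives $\|w+Da+Bb\|\le\nu/25+\nu/10$. By (3.3),
$$\|w'\|\le\nu/5,\qquad \|e'\|\le\nu. \tag{3.6}$$
Lemma 3.2(ii) and $\|b\|\le\rho$ imply $0.48\le\|r'\|\le1.03$. In particular, $\|m'\|\le1.1$.

We check that the chord from $y'-r'$ to $y'+r'$ stays in the level set. On this chord, $G$ differs from its linearization at $y'$ by at most $\|r'\|\tilde\omega(\|r'\|)\le4c$. Applying this at both endpoints and at $y'+tr'$ gives
$$\|G(y'+tr')-m'-tw'\|\le12c\qquad(|t|\le1).$$
Hence $\|G\|<2$ on the chord, and Lemma 3.1 applies. It yields $\|w'\|\ge(\mu/\lambda)\|r'\|\ge0.48\nu$, contradicting (3.6). □

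**Lemma 3.6.** Procedure 2.1 does not fail. It executes Step 3 at most $200/(\nu\rho)$ times and returns a point with residual norm at most $R/2$. It uses
$$O\big(\beta\,\nu^{-3/2}\rho^{-1/2}\big) \tag{3.7}$$
operations.

**Proof.** By Lemma 3.2(i), the vectors $r$ in Step 0 stay within $4c$ of the unit vector $G(0)$. By Lemma 3.2(iii), Step 0 ends after $O(\log(1/\rho))$ operations. The resulting pair is regular, and Lemma 3.2(ii) gives $\Theta\le\frac12(1+4c)^2+7c\le0.51$.

Suppose that Step 1 is reached with a regular pair satisfying $\Theta\le0.51$ and $\|G(y)\|>\frac12$. By Lemma 3.5, Step 2 does not fail, and the root $t$ exists. By Lemma 3.4(i), $s=ts^*$ satisfies (3.2). Lemma 3.3 then gives
$$\Theta'\le\Theta-\gamma/2,\qquad \|e'\|\le3\rho,\qquad \|m'\|\le1.02+4\rho\le2.$$
By Lemma 3.2(iii), the new pair $(y',m')$ has $\|e\|\le6c\rho\le\rho$ and merit at most $\Theta-\gamma/2$. Lemma 3.2(ii) now shows that $\|m'\|^2\le1.02+14c\le1.02^2$ and $\|G(y')\|\le1.02+5c$. So the new pair is regular, and the argument repeats.

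Whenever Step 1 does not return, Lemma 3.2(ii) gives $\Theta>0$. Each execution of Step 3 lowers $\Theta$ by at least $\nu\rho/200$. Hence there are at most $102/(\nu\rho)+1\le200/(\nu\rho)$ executions. Each pass through Steps 1–3 costs $O(d)=O(\beta\sqrt{\rho/\nu})$ operations. The resulting bound (3.7) also covers Step 0. □

## 4. Global convergence and local convergence rate

**Theorem 4.1.** Let A1 and A2 hold. Then Algorithm 2.2 is well defined, and $R_{k+1}\le R_k/2$ at every completed iteration.

(i) If $\varepsilon=0$, the algorithm either stops at a solution of (1.1) or generates a sequence converging to a solution $x^*$.

(ii) If $\varepsilon>0$ and $J=\lceil\log_2(R_0/\varepsilon)\rceil$, it finds a point with $\|g\|\le\varepsilon$ in
$$O\Big(\kappa\sum_{i=0}^{J-1}\sqrt{\Gamma(2^{-i}R_0)}\Big) \tag{4.1}$$
operations. It uses the Jacobian at $O\big(\sum_{i<J}\Gamma(2^{-i}R_0)\big)$ points.

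**Proof.** GMRES reaches the exact solution $v$ of (1.2) after finitely many steps. So $v_j=v$ for all large $j$, and (2.6) eventually fails unless $g(x_k+v)=0$. Thus Step 1 is finite. The halving of the residual follows from (2.6) and Lemma 3.6.

A GMRES step has length at most $2R_k/\mu$. Procedure 2.1 moves the point by at most $200\rho h/(\nu\rho)=200R_k/\mu$. These lengths are summable, which proves (i).

For the parameters (2.4),
$$\frac1{\nu\rho}=\frac{\Gamma(R_k)}{c^2},\qquad \frac\beta\nu=\frac{\max\{\lambda,L\}}\mu\le\frac{2\kappa}c.$$
By Lemma 3.6, a call at $x_k$ costs $O(\kappa\sqrt{\Gamma(R_k)})$ operations and uses $O(\Gamma(R_k))$ Jacobian points. There are at most $J$ iterations, $R_k\le2^{-k}R_0$, and $\Gamma$ is nondecreasing. This gives the stated bounds for all calls of the procedure.

By (2.2), Step 1 costs $O((j_k+1)\kappa)$ operations and uses one Jacobian point. The iteration reduces the residual by at least the factor $2^{\max\{j_k,1\}}$. In the last iteration, the loop ends no later than $j=\lceil\log_2(R_k/\varepsilon)\rceil$. Hence all executions of Step 1 together cost $O(\kappa J)$. Since $\Gamma\ge1$, this is covered by (4.1). □

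**Corollary 4.2.** In Theorem 4.1(ii), the number of operations has the following bounds.

(i) For every $\omega$, it is $O\big(\kappa(1+\sup\omega/\mu)J\big)$, and in particular $O(\kappa^2J)$.

(ii) If $\omega(t)\le Mt^\alpha$ with $0<\alpha\le1$, and $N=MR_0^\alpha/\mu^{1+\alpha}$, it is
$$O\Big(\alpha^{-1}\kappa\,N^{\frac{2+\alpha}{2(1+\alpha)^2}}+\kappa J\Big).$$

(iii) If $\alpha=1$ in (ii), it is
$$O\Big(\kappa\min\{N^{3/8},(\kappa N)^{1/4}\}+\kappa J\Big).$$

**Proof.** Part (i) follows from $\sqrt\Gamma\le\sup\bar\omega/\mu$.

For the other parts, put $N_R=MR^\alpha/\mu^{1+\alpha}$, $K_1=\bar\omega(\delta)/\mu$ and $K_2=\bar\omega(\ell)/\mu$. Then $\delta=R/(\mu K_1)$, $\ell=\delta/K_2$ and $\Gamma(R)=K_1K_2$. The bound on $\omega$ gives
$$K_1^{1+\alpha}\le\max\{1,N_R\},\qquad K_2^{1+\alpha}\le\max\{1,N_R/K_1^\alpha\}.$$
If $N_R\le1$, then $\Gamma(R)=1$. Otherwise $K_1^\alpha\le N_R$, and
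$$\Gamma(R)\le(N_RK_1)^{1/(1+\alpha)},\qquad K_1\le\min\{N_R^{1/(1+\alpha)},2\kappa\}.$$
For $R=2^{-i}R_0$ we have $N_R=2^{-i\alpha}N$. Substituting in (4.1) and summing the geometric series proves (ii) and (iii). □

**Theorem 4.3.** Let A1 and A2 hold, let $\varepsilon=0$, and suppose the sequence $\{x_k\}$ is infinite. Then Procedure 2.1 is called only finitely often, and $x_k\to x^*$ Q-superlinearly. If $H$ is Hölder continuous with exponent $\alpha\in(0,1]$ near $x^*$, the Q-order is at least $1+\alpha$.

**Proof.** By continuity of $H$ at $x^*$, there are positive numbers $\eta_k\to0$ such that
$$\|g(x_k+v)-g_k-H_kv\|\le\eta_kR_k\qquad\text{whenever }\|v\|\le2R_k/\mu.$$
Thus $\|g(x_k+v_j)\|\le(4^{-j}+\eta_k)R_k$, and (2.6) holds whenever $2^{-j}\ge2\eta_k$. In particular, $j_k\ge1$ for all large $k$.

Test $j_k+1$ fails, so $2^{-j_k-1}<2\eta_k$. It follows that $R_{k+1}\le4\eta_kR_k$ for large $k$. In the Hölder case we may take $\eta_k$ to be a constant multiple of $R_k^\alpha$. Since $H(x^*)$ is nonsingular, $R_k$ and $\|x_k-x^*\|$ are comparable for large $k$, and both claims follow. □

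The constants enter Algorithm 2.2 only in Step 3, and they can be removed there. Put $L_0=\|H_0g_0\|/R_0$, which lies in $[\mu,L]$.

*Step 3′.* For $j=1,2,\dots$, run Procedure 2.1 at $x_k$ for each choice
$$(\lambda/L_0,\rho,\nu,\beta)\in\{2^{-j},2^{-j+1},\dots,2^j\}^4.$$
Abandon a run if it fails or reaches $2^j$ operations. Let $x_{k+1}$ be the first point returned.

**Theorem 4.4.** Let A1 and A2 hold. With Step 3′ in place of Step 3, the algorithm needs no knowledge of $L$, $\mu$ or $\omega$. Theorems 4.1(i) and 4.3 remain valid, and the operation bound (4.1) holds with an additional factor $\log^4(2\kappa)$.

**Proof.** We round the parameters (2.4). Obtain $\lambda'$ and $\beta'$ by rounding $\lambda/L_0$ and $\beta$ up to powers of two. Let $\rho'$ be the power of two in $(\rho/8,\rho/4]$. Let $\vartheta\le1$ be the smallest power of two that is at least $\nu/\rho$, and put $\nu'=\vartheta\rho'$.

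Then $\nu/8<\nu'\le\nu/2\le\mu/\lambda'$ and $\nu'\le\rho'$. Also,
$$\omega(\rho'R_k/\lambda')\le\omega(\rho h)\le c\lambda\nu/\rho\le c\lambda'\nu'/\rho'.$$
The remaining conditions in (2.3) follow by monotonicity. So the rounded parameters are admissible, and (3.7) is still $O(\kappa\sqrt{\Gamma(R_k)})$.

Each of the four rounded numbers $\lambda'/L_0,\rho',\nu',\beta'$, and its reciprocal, is $O(\kappa)$. Step 3′ therefore ends at a level $j$ with $2^j=O(\kappa\sqrt{\Gamma(R_k)})=O(\kappa^2)$. Its cost is $O(j^42^j)$, which gives the stated factor.

Any returned point halves the residual. It is reached in at most $2^j$ steps, each of length at most $4^jR_k/L_0$. Since $j$ is bounded independently of $k$, the displacements are summable. The rest of the proofs of Theorems 4.1 and 4.3 is unchanged. □

## 5. Comparison of the bounds

Table 1 lists the order of the cost of halving the residual when $H$ is Lipschitz and $N\ge1$. Logarithmic factors are omitted for the earlier methods. The first two rows also apply to nonsymmetric systems.

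**Table 1.** Operations sufficient to halve the residual.

| Method | Bound | $N=\kappa$ | $N=\kappa^2$ | $N=\kappa^{5/2}$ |
|---|---|---|---|---|
| Damped Newton or Gauss–Newton with Krylov steps [15,21] | $\kappa N$ | $\kappa^2$ | $\kappa^3$ | $\kappa^{7/2}$ |
| Levenberg–Marquardt with accelerated inner solver (cf. [12]) | $\kappa\sqrt N+N$ | $\kappa^{3/2}$ | $\kappa^2$ | $\kappa^{5/2}$ |
| Paired proximal descent [18] | $\kappa^2$ | $\kappa^2$ | $\kappa^2$ | $\kappa^2$ |
| Algorithm 2.2 | $\min\{\kappa N^{3/8},\kappa^{5/4}N^{1/4},\kappa^2\}$ | $\kappa^{11/8}$ | $\kappa^{7/4}$ | $\kappa^{15/8}$ |

The gain does not require a Lipschitz Jacobian. Suppose that $g(x)=Ax+\nabla V(x)$ satisfies A1, with $A$ symmetric, $V\in C^2$ and $\|\nabla^2V\|\le\omega_0$. This form is typical of discretized semilinear elliptic problems. Corollary 4.2(i) gives $O(\kappa(1+\omega_0/\mu)J)$ operations, however rapidly $\nabla^2V$ varies. The algorithm is not given the decomposition of $g$.

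When $\sup\omega=O(\mu)$, our bound is $O(\kappa\log(R_0/\varepsilon))$. This order is optimal among dimension-free bounds. Even for symmetric linear systems, randomized algorithms need $\Omega(\kappa\log(R_0/\varepsilon))$ products in sufficiently high dimension [6].

The method of [18] uses only evaluations of $g$ and allows $g$ to be nondifferentiable, whereas ours uses exact Jacobian–vector products. On the other hand, its $O(\kappa^2)$ whole-space theorem assumes nondegeneracy everywhere, while A1 requires it only on a level set.

## 6. Conclusion

Under A1 and A2, a Newton–Krylov method without line search solves symmetric nonlinear equations globally and superlinearly, and halves a residual of norm $R$ in $O(\kappa\sqrt{\Gamma(R)})$ operations. This improves the order $\kappa^2$ whenever $\bar\omega(\ell)\ll L$. If $\bar\omega(\ell)$ is comparable to $L$, the bound remains $\kappa^2$. We do not prove that the exponent $3/8$ is optimal.

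The analysis assumes exact arithmetic, and its constants have not been optimized. We report no numerical experiments, and we have not analysed the finite-difference products used in Jacobian-free implementations [4].
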